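# On the residual empirical process of the ALASSO at the sharp sparsity threshold, with or without consistent variable selection

Claude

*Autonomous unpublished manuscript*

*Keywords:* Asymptotic uniform linearity; Change of variables; Oracle property; Sparsity; Uniform inference; Weak convergence

**Abstract.** Chatterjee, Gupta and Lahiri (2015) obtained an asymptotically uniformly linear (AUL) expansion for the empirical process of the ALASSO residuals. They require the number $p_0$ of nonzero coefficients to satisfy $p_0^3\log p_0=o(n)$, and each of these coefficients to be large enough to be selected. For errors with a Lipschitz density, we show that $p_0=o(\sqrt n)$ suffices in their setting, with no restriction on the leverages. We also remove all assumptions on the sizes of the coefficients. For a fixed design with $p$ covariates that satisfies a sparse Riesz condition, the expansion holds uniformly over all $p_0$-sparse parameters when $p_0\log p=o(\sqrt n)$, under the usual tail conditions. This rate is exact: for normal errors, typical designs and $p\ge n^{1+\zeta}$, no estimator has the uniform AUL property beyond it. As a consequence, the centered residuals have the functional oracle property even where variable selection fails. The proofs rest on an exponential inequality for empirical processes evaluated at data-dependent thresholds.

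## 1. Introduction

Let the observations follow the linear model

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The covariates $x_i\in\mathbb R^p$ are nonrandom, and the errors are iid with distribution function $F$ and density $f$. At most $p_0$ components of $\beta$ are nonzero, and both $p$ and $p_0$ may grow with $n$. Given an initial estimator $\tilde\beta$, the Adaptive LASSO (ALASSO) of Zou (2006) is

$$\hat\beta=\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p\frac{|u_j|}{|\tilde\beta_j|^\gamma}, \tag{1.2}$$

where $\gamma>0$, and $u_j$ is held at zero if $\tilde\beta_j=0$. Write $\hat F_n$ for the empirical distribution function (edf) of the residuals $y_i-x_i'\hat\beta$, and $F_n$ for the edf of the errors. Inference on $F$ is based on the asymptotic uniform linearity (AUL) property

$$\sqrt n\,\sup_{x\in\mathbb R}\big|\hat F_n(x)-F_n(x)-f(x)\,\bar x_n'(\hat\beta-\beta)\big|=o_P(1), \tag{1.3}$$

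where $\bar x_n=n^{-1}\sum_i x_i$.

Chen and Lockhart (2001), hereafter [CL01], established such an expansion for ordinary least squares (OLS) under arbitrary designs when $p^3\log^2p=o(n)$. Chatterjee, Gupta and Lahiri (2015), hereafter [CGL15], obtained it for the ALASSO with $p\gg n$. They show that the ALASSO selects the true model and then apply [CL01] to that model. This argument needs a lower bound on the nonzero coefficients. It also needs $p_0^3\log p_0=o(n)$, a rate which [CGL15] regard as optimal in general up to the logarithm.

This paper removes both restrictions and determines the correct growth rates.

1. With the LASSO as the initial estimator and a sparse Riesz condition on the design, (1.3) holds uniformly over **all** $p_0$-sparse $\beta$ when $p_0\log p=o(\sqrt n)$ (Theorem 1). The sample is not split, and the penalty parameters may be chosen from the data.
2. In the setting of [CGL15], which allows a general initial estimator, (1.3) holds when $p_0=o(\sqrt n)$ (Theorem 2).
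3. In both cases the centered residual edf is asymptotically equivalent to its oracle counterpart (Theorem 3). By contrast, the oracle property of Fan and Li (2001) for $\hat\beta$ itself does not hold uniformly in $\beta$ (Leeb and Pötscher, 2008).
4. No estimator of any kind improves on the rate in Theorem 1 (Theorem 4).

The exponent $1/3$ arises from bounding the remainder in (1.3) simultaneously over all plausible values of the estimator. For the critical term of the remainder we avoid this step. We write that term, up to a small error, as the divergence of a vector field on the sample space, and control it by a change of variables. The cost is measured by the nuclear norm of the Jacobian of the fitted values, which for the ALASSO is $O(p_0)$ whichever model is selected.

We now review related work. The theory for fixed $p$ is presented in Koul (2002). Under conditions on the design, Portnoy (1986) and Mammen (1996) showed that the residual process of an unpenalized M-estimator carries a bias of order $p/\sqrt n$. Cubic growth conditions still appear in recent work on weighted residual processes (Hu et al., 2026). In sparse models, root-$n$ estimation of the error *variance* is treated by Fan et al. (2012) and Sun and Zhang (2012), with related lower bounds in Verzelen and Gassiat (2018). Bellec and Shen (2022) and Han and Shen (2023) describe the distribution of penalized residuals for random designs with $p$ proportional to $n$. For iid covariates, entropy conditions can be avoided by cross-fitting (Chernozhukov et al., 2018) or by assuming leave-one-out stability (Chen et al., 2022). We know of no earlier result giving (1.3) for in-sample LASSO or ALASSO residuals at the above rates. The idea behind our change of variables comes from Gaussian analysis. See Ramer (1974), the second order Stein formula of Bellec and Zhang (2021), and the proof of a Gaussian divergence inequality in Chen et al. (2026, Appendix B). Other borrowed arguments are credited where they are used.

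Section 2 gives the notation and conditions, and Section 3 the results. Section 4 contains concluding remarks. The proofs are in Section 5.

## 2. Background and conditions

### 2.1. Notation and conventions

Let $X$ be the design matrix, with columns $X_j$, and let $X_A$ consist of the columns indexed by $A$. Put $W_n=n^{-1/2}X'\epsilon$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm (the sum of the singular values). The number of nonzero components of $u$ is $\|u\|_0$. We take $p\ge2$ and $1\le p_0\le p$. If a minimizer is not unique, any measurable choice is allowed.

Let $I_n=\{j:\beta_j\ne0\}$ and $\kappa_n=\min_{j\in I_n}|\beta_j|$. Let $\eta_n$ be the smallest eigenvalue of $n^{-1}X_{I_n}'X_{I_n}$. Denote the column space of $X_{I_n}$ by $V$, and the orthogonal projection onto it by $\Pi$. The oracle OLS estimator $\hat\beta^{\rm OR}$ satisfies $X(\hat\beta^{\rm OR}-\beta)=\Pi\epsilon$, and its residual edf is $\hat F_n^{\rm OR}$.

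For $a\in\mathbb R^n$, define

$$\mathcal R(x,a)=\sum_{i=1}^n\big[\mathbb 1(\epsilon_i\le x+a_i)-\mathbb 1(\epsilon_i\le x)-f(x)a_i\big],\qquad \mathcal R(a)=\sup_x|\mathcal R(x,a)|.$$

For an estimator $\check\beta$, put $\mathcal E_n(\check\beta)=n^{-1/2}\mathcal R\big(X(\check\beta-\beta)\big)$. The left side of (1.3) is $\mathcal E_n(\hat\beta)$. Theorem 1 of [CGL15] is (1.3) on the scale $t=F(x)$, apart from a misprinted sign in the linear term.

### 2.2. Conditions

The first two conditions are common to both settings.

**(C.1)** $F$ does not depend on $n$, has mean zero and variance $\sigma^2<\infty$, and its density $f$ is Lipschitz on $\mathbb R$.

**(C.2)** $\max_j\|X_j\|^2=O(n)$, and $\tau_n>0$ is a nonrandom sequence with $\log(np)=O(\tau_n^2)$ and $P(\|W_n\|_\infty>\tau_n)\to0$.

The next two are used when the sizes of the coefficients are unrestricted.

**(C.3)** There are constants $0<c_*\le c^*$ such that, with $m=\lceil37c^*p_0/c_*\rceil$,
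$$c_*\|u\|^2\le n^{-1}\|Xu\|^2\le c^*\|u\|^2\qquad\text{whenever }\|u\|_0\le2m.$$

**(C.4)** $\gamma\ge1$, and $\tilde\beta$ is the LASSO estimator, which minimizes $\|y-Xu\|^2+\lambda_{0,n}\|u\|_1$. The penalty parameters are
$$\lambda_{0,n}=2n^{1/2}\mu,\qquad\lambda_n=2n^{(1-\gamma)/2}\rho^{1+\gamma}.$$
For some constant $K_0\ge4$, the pair $(\mu,\rho)$ is chosen, in any data-dependent way, from a nonrandom set of at most $n^{K_0}$ points in $[4\tau_n,K_0\tau_n]\times[\tau_n/K_0,K_0\tau_n]$.

The last condition replaces (C.3) and (C.4) when the nonzero coefficients are detectable.

**(C.5)** (i) $P(\|\tilde\beta-\beta\|_\infty>a_n)\to0$ for some nonrandom $a_n\in(0,\kappa_n/2]$.

(ii) $\lambda_n^2p_0\ll n\eta_n\kappa_n^{2\gamma}$ and $\lambda_na_n^{-\gamma}\gg\sqrt n\,(\tau_n+\sqrt{p_0})$.

Some comments are in order. Given the bound on the columns, (C.2) holds with $\tau_n$ a multiple of $\sqrt{\log(np)}$ if the errors are sub-Gaussian. By the Fuk–Nagaev inequality, the same is true under the moment conditions of [CGL15] (see their (6.3)). These are $p=O(n^\nu)$, $E|\epsilon_1|^{2\nu+2}<\infty$ and $\max_jn^{-1}\sum_i|x_{ij}|^{2\nu+2}=O(1)$. For such $\tau_n$,

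$$p_0\tau_n^2=o(\sqrt n)\iff p_0\log p=o(\sqrt n), \tag{2.1}$$

as one sees by separating the cases $p\le n^{1/3}$ and $p>n^{1/3}$. Condition (C.3) is the sparse Riesz condition of Zhang and Huang (2008). None of (C.1)–(C.4) involves $\beta$.

The conditions of [CGL15] imply (C.2) and (C.5). Part (i) of (C.5) and the first relation in part (ii) are among their assumptions. They also have $\eta_n=O(1)$, $p_0\log n\ll n\eta_n^2\kappa_n^2$ and $\lambda_na_n^{-\gamma}\gg n\sqrt{p_0}\,\kappa_n$. Together these give $\lambda_na_n^{-\gamma}\gg p_0\sqrt{n\log n}$, and hence the second relation. We do not use their leverage condition $\max_in\Pi_{ii}=O(1)$. Since $\sum_i\Pi_{ii}=p_0$ in their setting, that condition as printed forces $p_0$ to be bounded.

In one respect we assume more than [CGL15], who allow $f$ to jump at the ends of its support. Such jumps must be excluded. For example, take uniform errors on $[-1,1]$, $n$ even, and a single relevant covariate $x_{i1}=(-1)^i$. The residual edf at $-1$ of any root-$n$ consistent estimator $\check\beta_1$ is $|\check\beta_1-\beta_1|/4+o_P(n^{-1/2})$, while $F_n(-1)$ and the linear term are zero.

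## 3. Main results

### 3.1. Asymptotic uniform linearity

The first theorem makes no assumption on the nonzero coefficients.

**Theorem 1.** *Under (C.1)–(C.4), there is a constant $K$ such that*

$$\sup_{\|\beta\|_0\le p_0}P_\beta\left(\mathcal E_n(\hat\beta)>K\left[\frac{p_0\tau_n^2}{\sqrt n}+\Big(\frac{p_0\tau_n^2}{n}\Big)^{1/4}\sqrt{\log n}\right]\right)\to0.$$

*In particular, if $p_0\tau_n^2=o(\sqrt n)$, then (1.3) holds uniformly over $\|\beta\|_0\le p_0$. The same conclusions hold for the LASSO estimator $\tilde\beta$.*

By (2.1), the growth condition is $p_0\log p=o(\sqrt n)$ under the usual tail assumptions. The theorem covers coefficients of order $n^{-1/2}$, which cannot be selected consistently. It also covers coefficients near the selection threshold, for which the selected model remains random in the limit.

The second theorem treats the setting of [CGL15].

**Theorem 2.** *Suppose that (C.1) holds and $p_0=o(\sqrt n)$.*

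*(a) Let the design be arbitrary. Let $\check\beta$ be any estimator for which $v=X(\check\beta-\hat\beta^{\rm OR})$ satisfies $P(v\in V)\to1$ and $\|v\|=o_P(1)$. Then $\mathcal E_n(\check\beta)=o_P(1)$.*

*(b) Under (C.2) and (C.5), the ALASSO is such an estimator, so (1.3) holds.*

Taking $v=0$ in (a) shows that, for OLS, the condition $p^3\log^2p=o(n)$ of [CL01] can be replaced by $p^2=o(n)$ for every design. Part (a) also applies to SCAD and MCP estimators whenever they equal the oracle estimator with probability tending to one.

Both theorems follow from a finite sample inequality.

**Proposition 3.1.** *Let $f$ be Lipschitz with constant $M$, and let $V_1,\dots,V_N$ be subspaces of $\mathbb R^n$ of dimension at most $d$, where $d\geq1$. Let $\Psi:\mathbb R^n\to\bigcup_kV_k$ be Lipschitz with constant $L\ge1$. Suppose that $\|\Psi\|^2\le R$ everywhere and that its Jacobian satisfies $\|\nabla\Psi\|_*\le D$ almost everywhere. For $z\ge1$, put*

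$$B(z)=R+D+d+\log N+Lz+(nR)^{1/4}\sqrt z.$$

*There is a constant $K$, depending only on $M$, such that each of the following holds with probability at least $1-9ne^{-z}$.*

*(a) $\mathcal R(\Psi(\epsilon))\le KB(z)$.*

*(b) If $N=1$ and $0<r\le\sqrt R$ is fixed, then*
$$\sup_{v\in V_1,\ \|v\|\le r}\mathcal R(\Psi(\epsilon)+v)\le K\{B(z)+Ld+r\sqrt n\}.$$

For comparison, a maximal inequality over the range of $\Psi$ produces a term $(nR)^{1/4}\sqrt{d+\log N}$. When $d+\log N\asymp R$, that term is $o(\sqrt n)$ only if $R^3=o(n)$. The proposition replaces the factor $\sqrt{d+\log N}$ by $\sqrt z\asymp\sqrt{\log n}$.

### 3.2. Functional oracle property

Let $\hat F_n^c$ and $\hat F_n^{{\rm OR},c}$ be the edfs of the ALASSO and oracle residuals, each centered at its sample mean. Let $\mathcal Z_\infty$ be the zero mean Gaussian process with the same covariance function as $x\mapsto\mathbb 1(\epsilon_1\le x)+f(x)\epsilon_1$.

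**Theorem 3** (Functional oracle property). *Suppose that either*

*(A) (C.1)–(C.4) hold, $p_0\tau_n^2=o(\sqrt n)$, and $\beta=\beta_n$ is any sequence with $\|\beta\|_0\le p_0$; or*

*(B) (C.1), (C.2) and (C.5) hold, and $p_0=o(\sqrt n)$.*

*Then*
$$\sqrt n\,\|\hat F_n^c-\hat F_n^{{\rm OR},c}\|_\infty=o_P(1)\quad\text{and}\quad\sqrt n(\hat F_n^c-F)\to^w\mathcal Z_\infty\ \text{ on }L^\infty([-\infty,\infty]).$$
*For the uncentered residuals, $\sqrt n\,\|\hat F_n-\hat F_n^{\rm OR}\|_\infty=o_P(1)$ holds in case (B), and also in case (A) if $\bar x_n=0$.*

Since the sequence $\beta_n$ in case (A) is arbitrary, the conclusions there are uniform in $\beta$. With centered covariates we obtain distribution-free confidence bands. Let $q_\alpha$ be the $\alpha$ quantile of the supremum of the absolute value of a Brownian bridge.

**Corollary 1.** *Suppose that (C.1)–(C.4) hold, $p_0\tau_n^2=o(\sqrt n)$ and $\bar x_n=0$. Then, for each $\alpha\in(0,1)$,*
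$$\sup_{\|\beta\|_0\le p_0}\Big|P_\beta\big(\sqrt n\,\|\hat F_n-F\|_\infty\le q_\alpha\big)-\alpha\Big|\to0.$$

### 3.3. Optimality of the growth rates

Theorem 2 reaches the limit set by the bias found by Portnoy (1986) and Mammen (1996). With standard normal errors and equal leverages, each oracle residual is $N(0,1-p_0/n)$, so the oracle process itself has a bias of order $p_0/\sqrt n$.

The additional factor $\log p$ in Theorem 1 is unavoidable. The next result allows any estimator of the edf and any coefficient in the linear term.

**Theorem 4.** *Let the errors be standard normal. Suppose that $p\ge n^{1+\zeta}$ for some $\zeta>0$, that $p_0\log p=o(n)$, and that $\liminf p_0\log p/\sqrt n>0$. Then there is a $c>0$ for which the following holds for all large $n$. There is a set of designs, of probability at least $0.9$ under iid $N(0,1)$ entries, on which (C.3) holds with $c_*=1/2$ and $c^*=2$, and on which every estimator $\check F$ satisfies*

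$$\sup_{\|\beta\|_0\le p_0}P_\beta\Big(\inf_{t\in\mathbb R}\sqrt n\,\|\check F-F_n-tf\|_\infty>c\Big)\ge\frac13.$$

Thus, for normal errors and $p\ge n^{1+\zeta}$, the condition $p_0\log p=o(\sqrt n)$ is the exact threshold for the uniform AUL property over sparse Riesz designs, and the ALASSO attains it.

## 4. Conclusion

The AUL and functional oracle properties of the ALASSO do not depend on consistent variable selection. They hold for $p_0=o(\sqrt n)$ when the nonzero coefficients are detectable, and for $p_0=o(\sqrt n/\log p)$ when they are arbitrary. The latter result uses the sparse Riesz condition and the Lipschitz dependence of the fitted values on the data. It does not cover discontinuous procedures, such as OLS refitted after an inconsistent selection step.

## 5. Proofs

Throughout, $K$ denotes a constant that may change from line to line. We use the area formula and Rademacher's theorem for Lipschitz maps, together with the fact that the gradient of a Lipschitz function vanishes a.e. on its zero set (Evans and Gariepy, 1992). We also use the following chain rule. If $h:\mathbb R\to\mathbb R$ is $c$-Lipschitz and $\psi$ is Lipschitz, then a.e. $\nabla(h\circ\psi)$ is a multiple of $\nabla\psi$, with a factor of modulus at most $c$. This follows by comparing directional derivatives.

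**Lemma 1.** *Let $U$ be uniform on $[0,1]^k$. Let $S,T:[0,1]^k\to[0,1]^k$ be Lipschitz with constant $L\ge1$, with Jacobians of nuclear norm at most $D$ a.e. Suppose that $S_i\le T_i$ for all $i$ and $\sum_i(T_i-S_i)\le W$ everywhere. Put*
$$\xi_i=\mathbb 1\{S_i(U)<U_i\le T_i(U)\}-\{T_i(U)-S_i(U)\},\qquad\Xi=\sum_i\xi_i.$$
*Then $\log Ee^{\theta\Xi}\le9\theta^2W+6|\theta|D$ for $|\theta|\le1/(9L)$.*

**Proof.** Let $\Gamma(u,s)=\min(u,s)-us$, and define a Lipschitz vector field on the cube by
$$v_i(U)=\Gamma(U_i,T_i(U))-\Gamma(U_i,S_i(U)).$$
Almost everywhere, $\nabla v=\operatorname{diag}(\xi_i)+J$, where
$$J=\operatorname{diag}\{\mathbb 1(U_i>T_i)-U_i\}\nabla T-\operatorname{diag}\{\mathbb 1(U_i>S_i)-U_i\}\nabla S.$$
We have $\|J\|\le2L$ and $\|J\|_*\le2D$, so $\|J\|_F^2\le4LD$. Since $|\xi_i|\le1$, the field $v$ is $3L$-Lipschitz.

Let $|t|\le1/(6L)$. Then $U\mapsto U+tv(U)$ is injective. It maps the cube into itself, because $0\le\Gamma(u,s)\le u(1-u)$ implies $|v_i|\le U_i(1-U_i)$. By the area formula,
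$$E|\det(I+t\nabla v)|\le1. \tag{5.1}$$

If $\|H\|\le1/2$, then $|\operatorname{tr}H^j|\le2^{2-j}\|H\|_F^2$ for $j\ge2$. The logarithmic series therefore gives $\log\det(I+H)\ge\operatorname{tr}H-\|H\|_F^2$. Also, $\xi_i^2\le|\xi_i|\le\xi_i+2(T_i-S_i)$. Hence
$$\begin{aligned}\log\det(I+t\nabla v)&\ge t\Xi-2|t|D-2t^2\sum_i\xi_i^2-8t^2LD\\&\ge(t-2t^2)\Xi-4t^2W-4|t|D.\end{aligned}$$
Every $\theta$ with $|\theta|\le1/(9L)$ equals $t-2t^2$ for some $t$ with $|t|\le\tfrac32|\theta|\le1/(6L)$. The claim now follows from (5.1). ∎

The next lemma is a PAC-Bayesian bound. The method is that of Langford and Shawe-Taylor (2002) and Audibert and Catoni (2011).

**Lemma 2.** *Let $C(a)=\sum_ik_i(|a_i|)$, where the $k_i$ are bounded, nonnegative, nondecreasing and jointly measurable random functions. Let $V_0$ be a subspace of dimension at most $d$. Suppose that $\log Ee^{C(a)}\le\alpha_0+\alpha_1\|a\|^2$ for all $a\in V_0$, where $\alpha_1\ge0$. Then, for $r,z>0$, with probability at least $1-e^{-z}$,*
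$$\sup_{a\in V_0,\ \|a\|\le r}C(a)\le2\alpha_0+4\alpha_1r^2+d+2z.$$

**Proof.** Let $\pi_a$ be the normal law on $V_0$ with mean $a$ and covariance $r^2/d$ times the identity. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-z}$,
$$\int\exp\{C(u)-\alpha_0-\alpha_1\|u\|^2\}\,\pi_0(du)\le e^z.$$
For $\|a\|\le r$, the Kullback–Leibler divergence of $\pi_a$ from $\pi_0$ is at most $d/2$, and $\int\|u\|^2d\pi_a\le2r^2$. On the above event, Jensen's inequality gives, for all such $a$,
$$\int C\,d\pi_a\le\alpha_0+2\alpha_1r^2+d/2+z.$$
Under $\pi_a$ the variable $u_i-a_i$ is symmetric, so $|u_i|\ge|a_i|$ with probability at least $1/2$. Thus $\int C\,d\pi_a\ge C(a)/2$. ∎

**Proof of Proposition 3.1.** Multiplying the errors and the shifts by $\sqrt M$, we may assume that $M=1$. Then $f\le1$ and $f(\pm\infty)=0$. We use repeatedly that a sum $Y$ of independent Bernoulli variables satisfies $Ee^Y\le e^{2EY}$, so that $P(Y>2EY+z)\le e^{-z}$.

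*Step 1: Reduction to a grid.* Choose $t_l$ with $F(t_l)=l/n$ for $1\le l<n$. Put $t_0=-\infty$, $t_n=\infty$ and $\mathcal R(\pm\infty,a)=0$. Let $N_l$ be the number of errors in $(t_{l-1},t_l]$. For $x,x'\in[t_{l-1},t_l]$,
$$|f(x)-f(x')|^2\le|f(x)^2-f(x')^2|\le2|F(x)-F(x')|\le2/n.$$
By monotonicity of the indicators, for all $a$,
$$\mathcal R(a)\le\max_l|\mathcal R(t_l,a)|+\max_lN_l+\sqrt2\,\|a\|.$$
Moreover, $\max_lN_l\le2+z$ with probability at least $1-ne^{-z}$. It therefore suffices to prove the bounds at one fixed $x$, with exceptional probability $8e^{-z}$.

*Step 2: Decomposition.* Put $\ell=f(x)/3$, $Q=(x-\ell,x+\ell)$, $\delta_i=\mathbb 1(\epsilon_i\in Q)$ and $q=E\delta_i$. Suppose first that $\ell>0$. On $Q$ we have $2\ell\le f\le4\ell$, so $4\ell^2\le q\le8\ell^2$. Let $G$ be the conditional distribution function of $\epsilon_1$ given $\epsilon_1\in Q$. Its density $g$ satisfies
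$$\sup_Qg\le1/\ell,\qquad\sup_Qg\le2\inf_Qg. \tag{5.2}$$
Write $\iota_i(t)=\mathbb 1(\epsilon_i\le x+t)-\mathbb 1(\epsilon_i\le x)$ and $G_x(t)=G(x+t)-G(x)$. Then $\mathcal R(x,a)=\sum_{j=1}^4\mathcal R_j(a)$, where
$$\begin{aligned}\mathcal R_1(a)&=\sum_i\delta_i\{\iota_i(a_i)-G_x(a_i)\},&\mathcal R_2(a)&=\sum_i(\delta_i-q)G_x(a_i),\\\mathcal R_3(a)&=\sum_i(1-\delta_i)\iota_i(a_i),&\mathcal R_4(a)&=\sum_i\{qG_x(a_i)-f(x)a_i\}.\end{aligned}$$
If $\ell=0$, then $\mathcal R(x,a)=\mathcal R_3(a)$, and only the bound for $\mathcal R_3$ below is needed.

*Step 3: The terms $\mathcal R_2$, $\mathcal R_3$ and $\mathcal R_4$.* We bound these uniformly over $\mathcal D_k=\{a\in V_k:\|a\|\le2\sqrt R\}$.

If $\bar t$ is the point of $[-\ell,\ell]$ nearest to $t$, then $qG_x(t)=F(x+\bar t)-F(x)$. Hence
$$|qG_x(t)-f(x)t|\le t^2/2+3\ell(|t|-\ell)_+\le2t^2,$$
and $|\mathcal R_4|\le8R$ on $\mathcal D_k$.

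Next, $|\mathcal R_3(a)|\le C(a):=\sum_i\mathbb 1(\ell\le|\epsilon_i-x|\le|a_i|)$. For $t\geq0$,
$$P(\ell\le|\epsilon_1-x|\le t)\le2t(3\ell+t)\mathbb 1(t\ge\ell)\le8t^2,$$
so $\log Ee^{C(a)}\le16\|a\|^2$. By Lemma 2, $\sup_{\mathcal D_k}|\mathcal R_3|\le K(R+d+z)$ with probability at least $1-e^{-z}$.

Finally, let $Y=\sup_{\mathcal D_k}|\mathcal R_2|$, and let $\omega_i$ be independent random signs. The function $G_x$ vanishes at zero and is $\ell^{-1}$-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of 2, and give
$$EY\le\frac4\ell\,E\sup_{a\in\mathcal D_k}\Big|\sum_i\omega_i\delta_ia_i\Big|\le\frac8\ell\sqrt{Rqd}\le K\sqrt{Rd}.$$
The summands of $\mathcal R_2(a)$ are independent, centered and bounded by one. Their variances add up to at most $q\|a\|^2/\ell^2\le v_0:=32R$. For suprema of such sums, Talagrand's inequality in the form of Klein and Rio (2005, Theorem 1.1) states that
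$$P(Y\ge EY+t)\le\exp\{-t^2/(2v_0+4EY+3t)\}.$$
Thus $Y\le K(R+d+z)$ with probability at least $1-e^{-z}$.

Replace $z$ by $z+\log N$ and take a union over $k$. With probability at least $1-2e^{-z}$,
$$\max_k\sup_{\mathcal D_k}\big(|\mathcal R_2|+|\mathcal R_3|+|\mathcal R_4|\big)\le K(R+d+\log N+z). \tag{5.3}$$

*Step 4: The term $\mathcal R_1$ at $\Psi(\epsilon)$.* Let $\mathcal G$ be generated by the set $\mathcal K=\{i:\delta_i=1\}$ and the errors $\epsilon_i$, $i\notin\mathcal K$. Given $\mathcal G$, the variables $U_i=G(\epsilon_i)$, $i\in\mathcal K$, are iid uniform. For nonrandom 1-Lipschitz functions $\phi_i\le\psi_i$, consider
$$S_i=G\big(x+\phi_i(\Psi_i(\epsilon))\big),\qquad T_i=G\big(x+\psi_i(\Psi_i(\epsilon))\big),\qquad i\in\mathcal K,$$
as functions of $U=(U_i)_{i\in\mathcal K}$.

By (5.2), $S$ and $T$ are $2L$-Lipschitz. Their Jacobians have the form $H_1(\nabla\Psi)_{\mathcal K\mathcal K}H_2$, with diagonal matrices satisfying $\|H_1\|\le\sup_Qg$ and $\|H_2\|\le1/\inf_Qg$. Their nuclear norms are therefore at most $2D$. This holds for a.e. $U$, almost surely, because $\epsilon$ has a density. Lemma 1 now gives, for any $\mathcal G$-measurable upper bound $W$ on $\sum_i(T_i-S_i)$,
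$$\log E(e^{\theta\Xi}\mid\mathcal G)\le9\theta^2W+12|\theta|D,\qquad|\theta|\le1/(18L). \tag{5.4}$$
By Chernoff's bound, $|\Xi|\le12D+6\sqrt{Wz}+18Lz$ with probability at least $1-2e^{-z}$.

Now $\mathcal R_1(\Psi(\epsilon))$ is the difference of the two variables $\Xi$ that correspond to $(\phi_i(t),\psi_i(t))=(0,\max(t,0))$ and $(\min(t,0),0)$. For both we may take
$$W=\min\big\{|\mathcal K|,\ \ell^{-1}\sqrt{|\mathcal K|R}\big\}.$$
With probability at least $1-e^{-z}$ we have $|\mathcal K|\le16n\ell^2+z$. On this event, $W\le\sqrt{32nR}$ if $z\le16n\ell^2$, and $W\le2z$ otherwise. So, with probability at least $1-5e^{-z}$,
$$|\mathcal R_1(\Psi(\epsilon))|\le K\{D+Lz+(nR)^{1/4}\sqrt z\}. \tag{5.5}$$
Part (a) follows from (5.3) and (5.5).

*Step 5: Perturbations.* Write $\Psi=\Psi(\epsilon)$. We have $|\mathcal R_1(\Psi+v)-\mathcal R_1(\Psi)|\le C_1(v)$, where
$$C_1(v)=\sum_i\delta_i\Big[\mathbb 1\big(-|v_i|<\epsilon_i-x-\Psi_i\le|v_i|\big)+\min(1,|v_i|/\ell)\Big].$$
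Fix $v$. Apply (5.4) with $\phi_i(t)=t-|v_i|$, $\psi_i(t)=t+|v_i|$, $\theta=1/(18L)$ and $W=\sum_i\delta_i\min(1,2|v_i|/\ell)$. Since $C_1(v)\le\Xi+2W$,
$$Ee^{\theta C_1(v)}\le e^{12\theta D}Ee^{3\theta W}\le\exp\{12\theta D+12\theta q\ell^{-1}\|v\|_1\},$$
where the last step uses $e^t-1\le2t$ on $[0,1]$. We have $q/\ell\le8/3$ and $\|v\|_1\le\sqrt n\,(r+\|v\|^2/r)/2$. Thus Lemma 2 applies to $\theta C_1$, with $\alpha_0=\theta(12D+16r\sqrt n)$ and $\alpha_1=16\theta\sqrt n/r$. With probability at least $1-e^{-z}$,
$$\sup_{v\in V_1,\ \|v\|\le r}C_1(v)\le K\{D+r\sqrt n+L(d+z)\}.$$
As $\Psi+v\in\mathcal D_1$, this bound, (5.3) and (5.5) prove (b). ∎

For Theorem 1 we need a deterministic description of the two estimators. Put $Z=X/\sqrt n$ and $\tau=\tau_n$, and let $\mathcal O=\{\epsilon\in\mathbb R^n:\|Z'\epsilon\|_\infty\le2\tau\}$.

**Lemma 3.** *Assume (C.3) and $\|\beta\|_0\le p_0$. Let the estimators be as in (C.4), with $(\mu,\rho)$ fixed. Let $\Delta(\epsilon)$ be either $X(\tilde\beta-\beta)$ or $X(\hat\beta-\beta)$. On $\mathcal O$, the map $\Delta$ is uniquely defined and Lipschitz, each of its values lies in the span of at most $m$ columns of $X$, and*
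$$\|\Delta\|^2\le Kp_0\tau^2,\qquad\|\nabla\Delta\|_*\le Kp_0\ \text{ a.e.}$$
*Here $K$ depends only on $c_*$, $c^*$, $K_0$ and $\gamma$.*

**Proof.** Let $b,\tilde b,\hat b$ be $\sqrt n$ times $\beta,\tilde\beta,\hat\beta$. Then $\tilde b$ and $\hat b$ minimize, respectively,
$$\tfrac12\|y-Zu\|^2+\mu\|u\|_1\quad\text{and}\quad\tfrac12\|y-Zu\|^2+\sum_jw_j|u_j|,\qquad w_j=\rho^{1+\gamma}|\tilde b_j|^{-\gamma}.$$

*Step 1: The LASSO.* This step follows Bickel et al. (2009) and Belloni and Chernozhukov (2013). Put $h=\tilde b-b$ and $I=I_n$. The optimality conditions and $\|Z'\epsilon\|_\infty\le\mu/2$ give
$$\|Zh\|^2\le\tfrac\mu2\big(3\|h_I\|_1-\|h_{I^c}\|_1\big). \tag{5.6}$$
Split $I^c$ into blocks of size $m$, in decreasing order of $|h_j|$. The Euclidean norms of $h$ on the blocks after the first add up to at most $\|h_{I^c}\|_1/\sqrt m\le3\sqrt{p_0/m}\,\|h_I\|$. By (C.3),
$$\|Zh\|\ge\big(\sqrt{c_*}-3\sqrt{c^*p_0/m}\big)\|h_I\|\ge\tfrac12\sqrt{c_*}\,\|h_I\|.$$
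Substituting in (5.6) gives $\|Zh\|^2\le9\mu^2p_0/c_*$.

Let $\tilde I$ be the support of $\tilde b$. For $j\in\tilde I$ we have $|Z_j'Zh|\ge\mu/2$. So every $A\subset\tilde I$ with $|A|\le m$ satisfies $|A|\mu^2/4\le c^*\|Zh\|^2$, that is, $|A|\le36c^*p_0/c_*\le m-p_0$. It follows that $|\tilde I|\le m-p_0$.

Let $\tilde b^\circ$ be a solution at another point $\epsilon^\circ\in\mathcal O$. Subtracting the optimality conditions gives $\|Z(\tilde b-\tilde b^\circ)\|\le\|\epsilon-\epsilon^\circ\|$. By (C.3), $\tilde b$ is unique and $c_*^{-1/2}$-Lipschitz. Almost everywhere, $\nabla\tilde b_j=0$ for $j\notin\tilde I$. Thus $Z\nabla\tilde b$ has rank at most $m$ and norm at most one, which proves the lemma for the LASSO.

*Step 2: The error of the ALASSO.* From now on, $\Delta=Z(\hat b-b)$. The vector $\hat b$ is supported in $\tilde I$, and is unique by (C.3). Also, $|\tilde I\cup I|\le m$. Put $u_j=\tilde b_j\mathbb 1(|\tilde b_j|>\rho)$ and $t=\hat b-u$. Then $\|\tilde b-u\|\le\rho\sqrt m$, and $w_j\le\rho$ wherever $u_j\ne0$. The optimality conditions give
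$$t'Z'(y-Z\hat b)\ge\sum_{j\in\tilde I}w_j(|\hat b_j|-|u_j|)\ge-\rho\|t\|_1.$$
Since $\|Z'(y-Z\tilde b)\|_\infty\le\mu$, we obtain
$$c_*\|t\|^2\le\|Zt\|^2\le t'Z'(y-Z\tilde b)+t'Z'Z(\tilde b-u)+\rho\|t\|_1\le(\mu+c^*\rho+\rho)\sqrt m\,\|t\|.$$
Hence $\|\Delta\|\le\|Zt\|+\|Z(u-\tilde b)\|+\|Zh\|\le K\tau\sqrt{p_0}$. Consequently, for some constant $K_1$,
$$\|Z_A'(y-Z\hat b)\|\le2\tau\sqrt m+\sqrt{c^*}\,\|\Delta\|\le K_1\tau\sqrt{p_0}\qquad\text{whenever }|A|\le m. \tag{5.7}$$

*Step 3: Lipschitz continuity.* Put $\bar w_j=\min(w_j,2K_1\tau\sqrt{p_0})$. This is a Lipschitz function of $\tilde b_j$, and hence of $\epsilon$. If $\hat b_j\ne0$, then $w_j=|Z_j'(y-Z\hat b)|$, so $w_j=\bar w_j$ by (5.7). If $\hat b_j=0$, then $|Z_j'(y-Z\hat b)|\le\bar w_j$. In both cases $Z_j'(y-Z\hat b)=\bar w_js_j$, where $s_j$ is a subgradient of $|\cdot|$ at $\hat b_j$.

Take two points $\epsilon,\epsilon^\circ\in\mathcal O$, and now put $t=\hat b-\hat b^\circ$. Since $t_j(s_j-s_j^\circ)\ge0$,
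$$t'Z'(\epsilon-\epsilon^\circ)-\|Zt\|^2=\sum_jt_j(\bar w_js_j-\bar w_j^\circ s_j^\circ)\ge-\|t\|\,\|\bar w-\bar w^\circ\|.$$
As $\|t\|_0\le2m$, this gives $c_*\|t\|\le\sqrt{c^*}\,\|\epsilon-\epsilon^\circ\|+\|\bar w-\bar w^\circ\|$. So $\hat b$ is Lipschitz.

*Step 4: The Jacobian.* Consider an interior point of $\mathcal O$ at which $\tilde b$ and $\hat b$ are differentiable and $\nabla\hat b_j=0$ for all $j$ outside the support $A$ of $\hat b$. Almost every point of $\mathcal O$ is of this kind. The equations $Z_j'(y-Z\hat b)=w_j\operatorname{sgn}(\hat b_j)$, $j\in A$, hold in a neighborhood of the point, with constant signs. Differentiating them gives
$$\nabla\Delta=Z_A(Z_A'Z_A)^{-1}\big(Z_A'-H\,\nabla\tilde b_A\big),$$
where $H$ is diagonal and $|H_{jj}|=\gamma(w_j/\rho)^{1+1/\gamma}$. Since $\gamma\ge1$, (5.7) yields
$$\|H\|_*\le\gamma\sum_{j\in A}\big(1+w_j^2/\rho^2\big)=\gamma|A|+\gamma\rho^{-2}\|Z_A'(y-Z\hat b)\|^2\le Kp_0.$$
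Both $Z_A(Z_A'Z_A)^{-1}$ and $\nabla\tilde b_A$ have norm at most $c_*^{-1/2}$. Therefore $\|\nabla\Delta\|_*\le|A|+\|H\|_*/c_*\le Kp_0$. ∎

**Proof of Theorem 1.** Fix $\beta$ and a pair $(\mu,\rho)$ from the set in (C.4), and let $\Delta$ be as in Lemma 3. The function
$$\chi(\epsilon)=\min\{1,(2-\|Z'\epsilon\|_\infty/\tau)_+\}$$
is $\sqrt{c^*}/\tau$-Lipschitz and vanishes outside the interior of $\mathcal O$. Define $\Psi=\chi\Delta$ on $\mathcal O$, and $\Psi=0$ elsewhere. Then $\Psi$ is Lipschitz on $\mathbb R^n$, and almost everywhere on $\mathcal O$,
$$\|\nabla\Psi\|\le\|\nabla\Psi\|_*\le\|\nabla\Delta\|_*+\|\Delta\|\,\|\nabla\chi\|\le Kp_0.$$
Proposition 3.1(a) thus applies with $L=D=Kp_0$, $R=Kp_0\tau^2$, $d=m$ and $N\le p^m$.

Take $z=(K_0+2)\log n$, and a union over the pairs $(\mu,\rho)$. With probability at least $1-9/n$, for all pairs simultaneously,
$$\mathcal R(\Psi(\epsilon))\le K\{p_0\tau^2+p_0\log(np)+(np_0\tau^2)^{1/4}\sqrt{\log n}\}.$$
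On the event $\{\|W_n\|_\infty\le\tau\}$ we have $\Psi(\epsilon)=\Delta(\epsilon)$. Neither this event nor the constants depend on $\beta$. The theorem follows from (C.2) after division by $\sqrt n$. ∎

**Proof of Theorem 2.** (a) Put $R=(p_0\sqrt n)^{1/2}$, so that $p_0\ll R\ll\sqrt n$. Let $\Psi$ be the metric projection onto the convex set $\{a\in V:\|a\|^2\le R\}$. It is 1-Lipschitz, and its Jacobian has rank at most $p_0$. So we may take $L=N=1$ and $D=d=p_0$. Moreover,
$$P(\Psi(\epsilon)\ne\Pi\epsilon)=P(\|\Pi\epsilon\|^2>R)\le\sigma^2p_0/R\to0.$$
Choose positive $r_n\to0$ with $P(\|v\|>r_n)\to0$, and apply Proposition 3.1(b) with $z=2\log n$. With probability tending to one,
$$\mathcal R(\Pi\epsilon+v)\le K\{R+p_0+\log n+(nR)^{1/4}\sqrt{\log n}+r_n\sqrt n\}=o(\sqrt n).$$

(b) We use the primal–dual witness argument (Wainwright, 2009), on the event $\{\|\tilde\beta-\beta\|_\infty\le a_n\}$. Let $\check\beta$ minimize (1.2) over the vectors supported in $I_n$, and put $\check e=y-X\check\beta$. Then $X(\check\beta-\beta)=\Pi\epsilon+v$, with $v=-\Pi\check e\in V$.

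For $j\in I_n$ we have $|\tilde\beta_j|\ge\kappa_n/2$, so $|X_j'\check e|\le\lambda_n(2/\kappa_n)^\gamma/2$. Thus
$$\|v\|^2\le\frac{\|X_{I_n}'\check e\|^2}{n\eta_n}\le\frac{K\lambda_n^2p_0}{n\eta_n\kappa_n^{2\gamma}}\to0.$$
By (C.2),
$$\max_j|X_j'\check e|\le\sqrt n\,\|W_n\|_\infty+K\sqrt n\,(\|\Pi\epsilon\|+\|v\|)=O_P\big(\sqrt n\,(\tau_n+\sqrt{p_0})\big).$$
By (C.5), with probability tending to one this is less than $\lambda_na_n^{-\gamma}/2$, and hence less than $\lambda_n|\tilde\beta_j|^{-\gamma}/2$ for every $j\notin I_n$. In that case $\check\beta$ satisfies the optimality conditions of the unrestricted problem (1.2). All minimizers of (1.2) have the same fitted values, so $X\hat\beta=X\check\beta$. ∎

**Proof of Theorem 3.** Let $\check\beta$ be the ALASSO or the oracle estimator, with residual edf $\check F$. Put $\Delta=X(\check\beta-\beta)$, and use bars for sample means. In both cases (A) and (B), the preceding proofs give $\mathcal E_n(\check\beta)=o_P(1)$ and $\|\Delta\|^2=o_P(\sqrt n)$. Hence $\bar\Delta$ and the mean residual $\bar e=\bar\epsilon-\bar\Delta$ are $o_P(n^{-1/4})$.

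Use the Lipschitz property of $f$ and the asymptotic equicontinuity of $\sqrt n(F_n-F)$. Uniformly in $x$,
$$\begin{aligned}\check F(x+\bar e)&=F_n(x+\bar e)+f(x+\bar e)\bar\Delta+o_P(n^{-1/2})\\&=F_n(x)+f(x)\bar\epsilon+o_P(n^{-1/2}).\end{aligned}$$
The left side is the centered residual edf, and the leading terms on the right are the same for both estimators. This proves the asymptotic equivalence. The weak limit follows from Donsker's theorem and the multivariate central limit theorem.

For the uncentered residuals, the two AUL expansions give
$$\sqrt n\,\|\hat F_n-\hat F_n^{\rm OR}\|_\infty\le\|f\|_\infty\sqrt n\,|\bar x_n'(\hat\beta-\hat\beta^{\rm OR})|+o_P(1).$$
The first term on the right is zero if $\bar x_n=0$. In case (B) it is at most $\|f\|_\infty\|v\|=o_P(1)$. ∎

**Proof of Corollary 1.** By Theorem 1, $\sqrt n\,\|\hat F_n-F_n\|_\infty=o_P(1)$ uniformly in $\beta$. Now apply Kolmogorov's limit theorem to $\sqrt n\,\|F_n-F\|_\infty$. ∎

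**Proof of Theorem 4.** Put $s=\min(p_0,\lfloor\sqrt n\rfloor)$, $R=\delta\sqrt n$ and $a^2=R/s$, with $\delta\in(0,0.1]$. By the hypotheses, $a^2\le K\delta\log p$ and $s^2/p\le p^{-\zeta/(1+\zeta)}$. We may therefore fix $\delta$ so small that $s^2e^{2a^2}/p\to0$.

Let $\pi$ be the law of a vector $b$ that equals $a$ on a uniformly chosen set $A$ of $s$ coordinates and is zero elsewhere. Let $P_\pi$ be the mixture of the models with $\beta=b/\sqrt n$, and let $P_0$ be the model with $\beta=0$.

*Step 1: Choice of the design.* We use the second moment calculation of Ingster et al. (2010). The chi-square divergence between the laws of $y$ under $P_\pi$ and $P_0$ satisfies
$$1+\chi^2(X)=E\exp(b'Z'Zb^\circ),$$
where $b$ and $b^\circ$ are independent draws from $\pi$. Let $X$ have iid standard normal entries, and put $q=b'b^\circ=a^2|A\cap A^\circ|\in[0,R]$. For large $n$,
$$E_X\exp(b'Z'Zb^\circ)=\{(1-q/n)^2-R^2/n^2\}^{-n/2}\le\exp(2q+\delta^2).$$
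The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). So $Ee^{2q}\le\exp(s^2e^{2a^2}/p)\to1$. By Markov's inequality, $\chi^2(X)\le1/4$ with probability at least $0.95$ for large $n$. For such $X$, the total variation distance between the two laws of $y$ is at most $1/4$.

The singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). As $p_0\log p=o(n)$, a union bound shows that (C.3) holds with $c_*=1/2$ and $c^*=2$, with probability tending to one. Also,
$$E_X\,\pi(\|Zb\|_\infty>1)\le2ne^{-n/(2R)},$$
so $\pi(\|Zb\|_\infty>1)\le1/n$ with probability tending to one. The designs with these three properties form a set of probability at least $0.9$. Fix one of them.

*Step 2: Reduction to testing.* For a function $H$, put $\mathcal T(H)=\sqrt n\{H(1)-H(-1)\}$, and note that $\mathcal T(f)=0$. Let $H_n$ be the edf of the responses. Define
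$$Y=\mathcal T(\check F)-\mathcal T(H_n),\qquad\Lambda=\mathcal T(F_n)-\mathcal T(H_n).$$
The variable $Y$ is a statistic. Put $c=\delta/100$, and let $\mathcal A$ be the event that $\inf_t\sqrt n\,\|\check F-F_n-tf\|_\infty\le c$. On $\mathcal A$ we have $|Y-\Lambda|\le2c$. Under $P_0$ we have $\Lambda=0$, so $\mathcal A$ implies $Y\le2c$.

Now let $b$ be in the support of $\pi$, put $\vartheta=Zb$, and suppose that $\|\vartheta\|_\infty\le1$. By (C.3), $R/2\le\|\vartheta\|^2\le2R$. The even function $h(t)=P(|\epsilon_1+t|\le1)$ has derivative $-2f(1)e^{-t^2/2}\sinh t$. Hence $h(0)-h(t)\ge t^2/8$ for $|t|\le1$, and
$$E\Lambda=n^{-1/2}\sum_i\{h(0)-h(\vartheta_i)\}\ge\delta/16,\qquad\operatorname{Var}\Lambda\le n^{-1}\|\vartheta\|_1\le\sqrt{2R/n}\to0.$$
Therefore $P_\pi(\Lambda>4c)\to1$. On $\{\Lambda>4c\}$, the event $\mathcal A$ implies $Y>2c$. Consequently,
$$P_0(\mathcal A^c)+P_\pi(\mathcal A^c)\ge P_0(Y>2c)+P_\pi(Y\le2c)-o(1)\ge\tfrac34-o(1),$$
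where the $o(1)$ term depends neither on $\check F$ nor on the chosen design. For large $n$, one of the two probabilities on the left is at least $1/3$. ∎
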